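# A sign law for curvature transport in large-batch learning with gradient memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature transport is the mean change, over one update, of the curvature of the loss along that update. It enters an exact fluctuation identity for stochastic gradient dynamics with memory, but the identity leaves its sign free. We ask whether the sign can be read from the Hessian and the gradient noise, without knowing the anharmonicity that causes the transport. We answer this to leading order in the inverse batch size, near a nondegenerate minimum of a smooth loss where the noise covariance commutes with the Hessian. Step size and memory are arbitrary below the stability threshold. The transport is then an explicit sum over triads of Hessian modes, plus a nonpositive term from scale-invariant groups in norm balance. For locally additive, unskewed noise, the triad sum is nonpositive for every anharmonicity, step size and memory if and only if no sharper mode receives less noise than a flatter one. In stochastic maximum-likelihood learning of a well-specified finite exponential family with nonzero cubic couplings, the transport is negative for all stable hyperparameters if and only if the model batch is no larger than the data batch. Without weight decay or invariant groups, we also determine the mixed term of the identity and show that long memory amplifies the transport term without bound only at a three-wave resonance.

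**Keywords:** Fluctuation phenomena; Stochastic processes; Time-reversal asymmetry; Machine learning.

## 1 Introduction

Near a minimum, stochastic gradient descent (SGD) is often described by independent harmonic modes, each with its own temperature. The mode variances are known at finite step size and with gradient memory [3], and stationarity gives exact relations beyond the quadratic approximation [4]. Building on the ideal-gas description of normalized networks [2], Itin [1] derived an identity that locates the failure of the harmonic picture. Its central quantity is the mean of

$$\mathcal A=\Delta^\top\big[H(\theta+\Delta)-H(\theta)\big]\Delta, \tag{1}$$

where $\Delta$ is the update and $H$ is the Hessian. We call $\mathbb E\mathcal A$ the curvature transport. At zero weight decay it equals $\eta^2$ times the quantity $\mathcal D_H$ of [1], where $\eta$ is the learning rate.

The transport measured in [1] is negative in all twelve convolutional settings. In a teacher–student model its anharmonic part is positive at long memory. That work leaves the sign open and names depth, batch statistics, the loss function and the finite training set as possible causes.

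We ask whether the sign obeys a law of the Clausius type. The direction of a heat current follows from an ordering of temperatures, whatever the coupling that carries it. Does an ordering of the noise fix the direction of curvature transport, whatever the anharmonic couplings? The ordering of interest gives more noise to sharper modes, as in the common model of a noise covariance proportional to the Hessian [5].

We work at leading order in the inverse batch size, near a nondegenerate minimum of a smooth loss with commuting Hessian and noise covariance. The first result is a formula for the transport that holds at every stable step size and memory (Theorem 1). It has one term for each triad of modes and a nonpositive term from the norms of the scale-invariant groups.

The main result is the sign law (Theorem 3). If sharper modes receive at least as much noise as flatter ones, the part of the transport quadratic in the couplings is negative in every coupled triad. For locally additive, unskewed noise this part is the whole triad sum. The ordering is also necessary for such a law, although it can be dropped when there is no memory.

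Sampling noise is generally skewed and state-dependent. For maximum-likelihood learning of exponential families we include both effects and obtain a second sharp criterion (Theorem 4). We then compute the mixed term of the identity of [1] and determine when memory amplifies the transport term.

Closest to this work is [1], which expresses the transport through measured remainders. Moments of constant-step SGD are expanded in the step size in [6]. Stationary momentum dynamics is treated as a nonlinear time series in [7], and finite-step moment equations are derived in [8]. The irreversibility of discretized diffusions and of training algorithms is studied in [9, 10]. Two of our tools come from wave physics: the perturbative bispectrum [11] and the three-wave collision term [12]. The step that gives the sign law is Lemma 2, which requires neither resonance nor weak damping.

Section 2 states the assumptions. Section 3 gives the triad formula, Section 4 determines its sign, and Section 5 discusses the scope. The two longer proofs are in the appendices.

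## 2 Large-batch dynamics near a minimum

**Dynamics.** The parameters are $\theta=(w_1,\dots,w_{N_{\rm g}},\psi)$, with $N_{\rm g}\ge0$. The loss $L$ is smooth wherever all $w_a\ne0$ and is invariant under positive rescaling of each $w_a$. Write $g=\nabla L$, and let $P_a$ project on the coordinates of group $a$. The update is

$$m_{t+1}=\beta m_t+(1-\beta)\big(g(\theta_t)+\xi_t\big),\qquad \theta_{t+1}=(1-\gamma)\theta_t-\eta m_{t+1}, \tag{2}$$

with $0\le\beta<1$. We use

$$\Delta_t=\theta_{t+1}-\theta_t,\qquad \alpha=\eta(1-\beta),\qquad \kappa=\frac{1-\beta}{1+\beta}.$$

**Assumptions.** The batch size $B$ tends to infinity at fixed $\eta$ and $\beta$. The following hold throughout.

- **(A1) Noise.** Given the past, $\xi_t$ is orthogonal to every $w_{a,t}$. It has mean zero, covariance $\Sigma(\theta_t)/B$, third moment $S(\theta_t)/B^2$, fourth cumulant $O(B^{-3})$ and $p$-th absolute moment $O(B^{-p/2})$ for every $p$. The functions $\Sigma$ and $S$ are smooth. They, the derivatives of $L$ and the implied constants grow at most polynomially in $|\theta|+\sum_a|w_a|^{-1}$.

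- **(A2) Minimum.** At $\theta^*$ the gradient vanishes. The Hessian $H_*$ is positive definite on the orthogonal complement $\mathcal T$ of the vectors $w_a^*$ and commutes with $\Sigma(\theta^*)$. In a common orthonormal eigenbasis of $\mathcal T$, their eigenvalues are $h_k>0$ and $s_k>0$. All edge ratios $R_k=\kappa\eta h_k/2$ are below one.

- **(A3) Norm balance.** The decay is $\gamma=\gamma_0/B$, and each $r_a=|w_a^*|$ satisfies
$$2\gamma_0r_a^2=\eta^2\sum_k\frac{(P_a)_{kk}\,s_k}{1-R_k}. \tag{3}$$

The scalings in (A1) are those of an average of $B$ independent sample gradients. Condition (3) is the harmonic self-consistency condition for the radii [1]. It is void when there are no invariant groups.

**Protocols.** We consider two ways of taking the limit.

- **(W)** Start from $\theta_0=\theta^*$ and $m_0=0$. Let $B\to\infty$ and then $t\to\infty$.
- **(S)** Take stationary solutions for which $\sqrt B\,|\theta_t-\theta^*|$ and $|w_{a,t}|^{-1}$ are bounded in every $L^p$, and let $B\to\infty$.

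Protocol (W) needs no further hypothesis. Solutions as in (S) exist, for example, when $N_{\rm g}=0$, the noise is independent and identically distributed, and $\sup\|H(\theta)-H_*\|$ is small. The update is then a contraction in a suitable norm.

**Couplings and noise classes.** Let $T_{ijk}$, $\partial_i\Sigma_{jk}$ and $S_{ijk}$ be the components on $\mathcal T$ of $\nabla^3L$, $\nabla\Sigma$ and $S$ at $\theta^*$. The noise is *locally additive and unskewed* if all $\partial_i\Sigma_{jk}$ and $S_{ijk}$ vanish. Examples are additive Gaussian noise and the isotropic tangent noise of [2]. The noise is *ordered* if

$$h_i<h_j\quad\Longrightarrow\quad s_i\le s_j .$$

## 3 Curvature transport as a sum over triads

### 3.1 Harmonic kernels

Put $c_k=1-2R_k\in(-1,1)$. After scaling by $\sqrt B$, the harmonic model of mode $k$ is

$$x_{t+1}=(1+\beta)c_kx_t-\beta x_{t-1}-\alpha F_t,$$

where $F_t$ is white noise of variance $s_k$. Let $G_k$ solve the homogeneous recursion with $G_k(0)=0$ and $G_k(1)=1$. It decays exponentially.

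For the increment $v_t=x_{t+1}-x_t$ we need three kernels. They are the response $\phi_k(n)$ of $v_t$ to $F_{t-n}$ and the stationary covariances $\chi_k(n)=\mathbb E[v_tx_{t-n}]$ and $\Gamma_k(n)=\mathbb E[v_tv_{t-n}]$. The variance of $x_t$ is $\eta s_k/[2h_k(1-R_k)]$ [1, 3], and its lag-one correlation is $c_k$. The Yule–Walker recursion then gives, for $n\ge0$,

$$\phi_k(n)=-\alpha\big[G_k(n+1)-G_k(n)\big],\qquad \chi_k(n)=-\frac{\kappa\eta^2s_k}{1+c_k}\big[G_k(n+1)+\beta G_k(n)\big]. \tag{4}$$

Also $\Gamma_k(0)=\kappa\eta^2s_k/(1-R_k)$, and $\phi_k(n)=0$ for $n<0$. Define

$$D_k(\omega)=h_k+d(\omega),\qquad d(\omega)=\frac{(e^{i\omega}-1)(1-\beta e^{-i\omega})}{\alpha}=-\frac{1-\cos\omega}{\kappa\eta}+\frac{i\sin\omega}{\eta}. \tag{5}$$

The Fourier transforms of $\phi_k$ and $\chi_k$ are $-(e^{i\omega}-1)/D_k$ and $(e^{i\omega}-1)s_k/|D_k|^2$.

A *triad* is an ordered triple of modes, with repetitions allowed. Within a triad we label the modes $1,2,3$ and write $\sum_{\rm cyc}$ for the sum over the three cyclic permutations. For frequencies with $\omega_1+\omega_2+\omega_3=0$, set $D_l=D_l(\omega_l)$ and

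$$\Omega=\sin\omega_1+\sin\omega_2+\sin\omega_3,\qquad \langle f\rangle=\int_{[-\pi,\pi]^2}\frac{f}{|D_1D_2D_3|^2}\,\frac{d\omega_1\,d\omega_2}{4\pi^2}.$$

Expanding the product shows that $\prod_l(e^{i\omega_l}-1)=2i\Omega$.

### 3.2 The large-batch limit

**Theorem 1 (Triad formula).** *Under (A1)–(A3), in either protocol,*

$$B^2\,\mathbb E\mathcal A\ \longrightarrow\ \mathcal A_\infty=\sum_{i,j,k}T_{ijk}Z_{ijk}+\mathcal A_{\rm rad}. \tag{6}$$

*Here $Z_{ijk}$ is the limit of $B^2\,\mathbb E[\Delta_i\Delta_j\Delta_k]$, and*

$$Z_{123}=\sum_{n\ge0}\Big[T_{123}\sum_{\rm cyc}\phi_1\chi_2\chi_3+\sum_{\rm cyc}\partial_1\Sigma_{23}\,\chi_1\phi_2\phi_3+S_{123}\,\phi_1\phi_2\phi_3\Big](n). \tag{7}$$

*Equivalently,*

$$Z_{123}=-2\Big\langle\Omega\,\operatorname{Im}\Big[T_{123}\sum_{\rm cyc}s_2s_3D_1-\sum_{\rm cyc}s_1\,\partial_1\Sigma_{23}\,D_2D_3+S_{123}D_1D_2D_3\Big]\Big\rangle. \tag{8}$$

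*The radial term is*

$$\mathcal A_{\rm rad}=-6\sum_a\frac1{r_a^2}\sum_{k,l}(P_a)_{kl}^2\,h_l\sum_{n\in\mathbb Z}\beta^{|n|}\Gamma_k(n)\Gamma_l(n)\ \le\ 0. \tag{9}$$

The proof is in Appendix A. Fourth derivatives of the loss could have contributed at this order, but their mean contribution vanishes. Formula (9) gives the value and the sign of the geometric contribution from the changing radius, which was observed to be negative in [1].

## 4 The sign of the transport

### 4.1 Ordered noise

We call the part of (6) that is quadratic in $T$ the *cascade term*. By (5) and (8), it is

$$\mathcal A_{\rm cas}=-\frac2\eta\sum_{\rm triads}T_{123}^2\,s_1s_2s_3\Big(\frac{W_1}{s_1}+\frac{W_2}{s_2}+\frac{W_3}{s_3}\Big),\qquad W_l=\langle\Omega\sin\omega_l\rangle. \tag{10}$$

For locally additive, unskewed noise, $\mathcal A_\infty=\mathcal A_{\rm cas}+\mathcal A_{\rm rad}$.

For isotropic noise the bracket in (10) is proportional to $\langle\Omega^2\rangle$ and is therefore positive. This is expected from the positive entropy production of a discretized Langevin dynamics [9]. For unequal $s_l$ the integrand takes both signs, and the conclusion rests on the following lemma.

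**Lemma 2 (Partial sums).** *Let $0\le\beta<1$ and $0<R_1\le R_2\le R_3<1$. Then*

$$W_1\ge0,\qquad W_1+W_2\ge0,\qquad W_1+W_2+W_3>0 .$$

The proof is in Appendix B.

**Theorem 3 (Sign law).** *Assume (A1)–(A3).*

1. *If the noise is ordered, every triad with $T_{123}\ne0$ contributes strictly negatively to $\mathcal A_{\rm cas}$. If the noise is also locally additive and unskewed, then $\mathcal A_\infty\le0$, with strict inequality when $T\ne0$.*
2. *For $\beta=0$, the same conclusions hold without the ordering.*
3. *Suppose that $h_i<h_j$ and $s_i>s_j$, and that the only nonzero couplings are $T_{iij}$ and its permutations. Then, for every $\eta>0$, the expression (10) is positive for all $\beta$ sufficiently close to one.*

*Proof.* (1) Label the triad so that both $h_l$ and $s_l$ are nondecreasing. Summation by parts gives

$$\sum_l\frac{W_l}{s_l}=\Big(\frac1{s_1}-\frac1{s_2}\Big)W_1+\Big(\frac1{s_2}-\frac1{s_3}\Big)(W_1+W_2)+\frac{W_1+W_2+W_3}{s_3}.$$

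This is positive by Lemma 2. Now use (9) and (10).

(2) For $\beta=0$ we have $G_l(n)=c_l^{n-1}$ for $n\ge1$. The sum (B1) in Appendix B is then geometric and equals $I_1=(1-c_2c_3)/(1-c_1c_2c_3)>0$. Hence every $W_l$ is positive.

(3) By (B1), (B4) and (B5), the bracket in (10) has the sign of

$$\frac{(1+c_j)\,p(c_j,c_i)}{s_j}+\frac{2\,q(c_j,c_i)}{s_i}.$$

As $\beta\to1$ at fixed $\eta$, all modes are stable, $c_l=1-\kappa\eta h_l$, and the parameter $\tau$ in (B5) is $1+O(\kappa^2)$. Thus

$$p=-4\kappa\eta(h_j-h_i)+O(\kappa^2),\qquad q=4\kappa\eta(h_j-h_i)+O(\kappa^2).$$

The expression equals $8\kappa\eta(h_j-h_i)(s_i^{-1}-s_j^{-1})+O(\kappa^2)$, which is negative for small $\kappa$. ∎

The cascade term is therefore nonpositive for all couplings and all stable hyperparameters exactly when the noise is ordered.

### 4.2 Skewed and state-dependent noise: maximum likelihood

Let $\mathbb P_\theta(y)\propto e^{\theta\cdot f(y)}$ be a minimal exponential family on a finite set, and let the data follow $\mathbb P_{\theta^*}$. The loss is the cross-entropy. We estimate its gradient by the mean of $f$ over $B/\mu$ independent samples from $\mathbb P_\theta$, minus its mean over $B/\nu$ fresh data. This is the learning rule of a fully visible Boltzmann machine [13].

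Here $\mu,\nu\ge0$ are rational and not both zero, and $B$ runs through values that make the batch sizes integers. A zero value means that the corresponding expectation is computed exactly. We take $N_{\rm g}=0$ and $\gamma=0$.

**Theorem 4 (Batch-size criterion).** *Suppose that $T\ne0$. Then $\mathcal A_\infty<0$ for all stable $(\eta,\beta)$ if and only if $\mu\ge\nu$. In that case every coupled triad contributes negatively. For $\mu<\nu$ and $\beta=0$, a coupled triad contributes positively exactly when*

$$\eta(h_1+h_2+h_3)<2(1-\mu/\nu).$$

*Proof.* The cumulants of $f$ are the derivatives of the log-partition function. Hence $\Sigma(\theta)=\mu H(\theta)+\nu H_*$, and

$$s_l=(\mu+\nu)h_l,\qquad \partial_1\Sigma_{23}=\mu T_{123},\qquad S_{123}=(\mu^2-\nu^2)T_{123}.$$

Insert these and $D_l=h_l+d_l$ into (8), where $d_l=d(\omega_l)$. The terms linear in the $d_l$ cancel. Up to a real constant, the square bracket becomes

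$$(\mu+\nu)T_{123}\Big[-\nu\sum_{\rm cyc}h_1d_2d_3+(\mu-\nu)d_1d_2d_3\Big].$$

By (5), $\operatorname{Im}(d_2d_3)=-\Omega/(\kappa\eta^2)$ and $\operatorname{Im}(d_1d_2d_3)=2\Omega\Psi/\alpha^3$, where

$$\Psi=\operatorname{Re}\prod_l(1-\beta e^{-i\omega_l})=1-\beta^3-\beta(1-\beta)\sum_l\cos\omega_l\ \ge\ (1-\beta)^3 .$$

Therefore

$$Z_{123}=-2(\mu+\nu)T_{123}\Big\langle\Omega^2\Big[\frac{\nu(h_1+h_2+h_3)}{\kappa\eta^2}+\frac{2(\mu-\nu)\Psi}{\alpha^3}\Big]\Big\rangle .$$

For $\mu\ge\nu$ the square bracket is positive. For $\beta=0$ it equals $\eta^{-3}[\nu\eta(h_1+h_2+h_3)+2(\mu-\nu)]$. This gives the stated threshold, and it gives $\mathcal A_\infty>0$ for small $\eta$ when $\mu<\nu$. ∎

The covariance at the minimum is ordered for all $\mu$ and $\nu$. Thus ordering alone does not control the total transport when the noise is skewed.

### 4.3 The mixed term and the update-curvature deficit

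In the rest of this section, $N_{\rm g}=0$, $\gamma=0$ and the protocol is (S). Define

$$\mathcal K=\mathbb E[m_{t+1}^\top H(\theta_t)m_{t+1}],\qquad \mathcal K_{\rm lin}=\frac{\kappa}{B}\,\mathbb E\operatorname{Tr}(\Sigma H)+\kappa^2\,\mathbb E[g^\top Hg],$$

and $E_X=\mathbb E[g^\top Hm_t]+\kappa\,\mathbb E[g^\top Hg]$. The stationary curvature-transport identity of [1] reads

$$\mathcal K-\mathcal K_{\rm lin}=\frac{2\beta}{1+\beta}E_X+\frac{\beta^2}{1-\beta^2}\,\frac{\mathbb E\mathcal A}{\eta^2}. \tag{11}$$

The two terms on the right are the mixed term and the transport term.

**Corollary 5 (Deficit).** *In this setting,*

$$B^2(\mathcal K-\mathcal K_{\rm lin})\longrightarrow\frac{\beta}{\eta^2(1-\beta^2)}\sum_{i,j,k}T_{ijk}Z_{ijk}\Big[\beta-\frac23(R_i+R_j+R_k)\Big]. \tag{12}$$

*Suppose that $\beta>0$, $T\ne0$, and $T_{ijk}Z_{ijk}<0$ for every coupled triad. At leading order, the mixed term is then positive and at most $2\max_kR_k/\beta$ times the magnitude of the transport term. If $\max_kR_k<\beta/2$, then $\mathcal K<\mathcal K_{\rm lin}$ for all large $B$.*

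*Proof.* Let $\Phi=|g|^2/2$, so that $\nabla\Phi=Hg$. Stationarity and (2) give

$$\mathbb E\big[(\nabla\Phi(\theta_t)+\nabla\Phi(\theta_{t+1}))\cdot\Delta_t\big]=-\eta(1+\beta)E_X .$$

By the trapezoidal rule, the left side is $\frac16\mathbb E\,\nabla^3\Phi(\bar\theta)[\Delta_t,\Delta_t,\Delta_t]+o(B^{-2})$, where $\bar\theta$ is the midpoint of the step. As in Step 5 of Appendix A, we may replace $\bar\theta$ by $\theta^*$. There the components of $\nabla^3\Phi$ are $(h_i+h_j+h_k)T_{ijk}$. Inserting this into (11) gives (12). The remaining claims follow term by term. ∎

The sign hypothesis holds for ordered, locally additive, unskewed noise. It also holds in Theorem 4 when $\mu\ge\nu$.

### 4.4 Long memory

The factor $\beta^2/(1-\beta^2)$ in (11) diverges as $\beta\to1$, and it is read in [1] as an amplification by memory. However, $\mathbb E\mathcal A$ also depends on $\beta$. Let $\delta_D$ be the transport term divided by $\mathcal K_{\rm lin}$. The harmonic variances give $B\mathcal K_{\rm lin}\to\kappa\sum_kh_ks_k/(1-R_k)$, so

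$$\lim_{B\to\infty}B\,\delta_D=\frac{\beta^2\mathcal A_\infty}{\eta^2(1-\beta)^2\sum_kh_ks_k/(1-R_k)}. \tag{13}$$

Call a triad *resonant* if it can be labelled so that $\sqrt{h_3}=\sqrt{h_1}+\sqrt{h_2}$.

**Proposition 6 (Amplification requires resonance).** *Fix $\eta$ and let $\zeta=1-\beta\to0$ in (7). For a nonresonant triad, $Z_{123}=O(\zeta^2)$. For a resonant triad, with $\mathsf n_l=s_l/\sqrt{h_l}$,*

$$Z_{123}=-\frac{\eta^4\zeta}{24}\,T_{123}\,(\mathsf n_1\mathsf n_3+\mathsf n_2\mathsf n_3-\mathsf n_1\mathsf n_2)+O(\zeta^{3/2}). \tag{14}$$

*Both statements hold for arbitrary $\partial\S$-type data, that is, for any values of $\partial_i\Sigma_{jk}$ and $S_{ijk}$.*

*Proof.* For small $\zeta$, we have $G_l(n)=\beta^{(n-1)/2}\sin(n\varpi_l)/\sin\varpi_l$, with $\varpi_l=\sqrt{\eta\zeta h_l}\,(1+O(\zeta))$. By (4),

$$\begin{aligned}
\phi_l(n)&=-\eta\zeta\,\beta^{n/2}\big[\cos n\varpi_l+O(\zeta^{1/2})\sin n\varpi_l\big],\\
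\chi_l(n)&=-\tfrac12\eta^{3/2}\zeta^{1/2}\mathsf n_l\,\beta^{n/2}\big[(1+O(\zeta))\sin n\varpi_l+O(\zeta^{1/2})\cos n\varpi_l\big],
\end{aligned}$$

where the error coefficients do not depend on $n$.

The products in (7) contain the frequencies $\varpi=\varpi_1\pm\varpi_2\pm\varpi_3$. A nonresonant frequency has $|\varpi|\asymp\zeta^{1/2}$. For it, $\sum_n\beta^{3n/2}e^{in\varpi}$ has real part $O(1)$ and imaginary part $O(\zeta^{-1/2})$. In (7), cosines have coefficients $O(\zeta^2)$ and sines have coefficients $O(\zeta^{5/2})$. This proves the first statement.

The resonant frequency is $O(\zeta^{3/2})$, and its sum is $2/(3\zeta)+O(\zeta^{-1/2})$. In a product of one cosine and two sines, its cosine has coefficient $-\frac14$ if the cosine factor belongs to mode 3, and $+\frac14$ otherwise. This gives (14). ∎

Without a coupled resonant triad, (13) stays bounded as $\beta\to1$. At resonance, the bracket in (14) is the three-wave collision term [12]. It equals

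$$\mathsf n_1\mathsf n_2\mathsf n_3\Big[\sqrt{h_1}\Big(\frac1{s_1}-\frac1{s_3}\Big)+\sqrt{h_2}\Big(\frac1{s_2}-\frac1{s_3}\Big)\Big].$$

For ordered noise, one coupled resonant triad with unequal $s_l$ therefore makes (13) negative and of order $(1-\beta)^{-1}$, whatever the skewness.

## 5 Discussion

The cascade term has a direction fixed by two spectra alone. At resonance it has the kinetic interpretation of a sharp, hot mode decaying into two flatter, colder ones. Theorem 3 shows that its sign persists away from resonance, for overdamped modes, and up to the stability threshold. Within our assumptions, neither sign requires depth or batch statistics.

| Noise, under (A1)–(A3) | Leading triad sum |
|---|---|
| Locally additive and unskewed, no memory | Negative whenever $T\ne0$ |
| Locally additive and unskewed, with memory | Negative for all $T\ne0$ and stable $(\eta,\beta)$ if and only if ordered |
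| Maximum-likelihood sampling, $T\ne0$ | Negative for all stable $(\eta,\beta)$ if and only if $\mu\ge\nu$ |
| Ordered, with a coupled resonant triad of unequal $s_l$ | Negative for sufficiently long memory |

**Limitations.** All results concern the leading order in $1/B$ at fixed dimension, and the long-memory limit is taken afterwards. We assume a smooth loss and commuting noise and curvature. For invariant groups we do not prove that stationary solutions of type (S) exist; protocol (W) does not need them. The signs agree with the negative geometric term and the Gaussian toy model reported in [1]. The convolutional networks there are not known to satisfy our assumptions, and we have run no new experiments.

**Open questions.** (1) Does the sign law survive at finite batch size for a natural class of convex losses? (2) What replaces the ordering when noise and curvature do not commute? (3) Is there a counterpart for rectified networks, where the expansion in cubic couplings is unavailable?

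## Appendix A. Proof of the triad formula

Put $\epsilon=B^{-1/2}$. For random variables, $O(\epsilon^n)$ holds in every $L^p$. In protocol (W), constants may depend on $t$, and sums over past times stop at zero.

**Step 1: bounds.** Eliminating the memory from (2) gives

$$\Delta_t-\beta\Delta_{t-1}=-\alpha\big(g(\theta_t)+\xi_t\big)-\gamma(\theta_t-\beta\theta_{t-1}), \tag{A.1}$$

with $\theta_{-1}=\theta^*/(1-\gamma)$ in (W). The stochastic gradient is orthogonal to each group, so

$$w_{a,t+1}\cdot m_{t+1}=\beta(1-\gamma)\,w_{a,t}\cdot m_t-\eta|P_am_{t+1}|^2 .$$

In (W) this implies $w_{a,t}\cdot m_t\le0$. Hence $w_{a,t}\cdot w_{a,t+1}\ge(1-\gamma)|w_{a,t}|^2$ and $|w_{a,t}|\ge(1-\gamma)^tr_a$. Induction in (A.1) now gives $\theta_t-\theta^*=O(\epsilon)$. In (S) the corresponding bounds are assumed. By the polynomial growth in (A1), Taylor expansions about $\theta^*$ hold in every $L^p$.

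Write $\theta_t=\theta^*+x_t+\sum_au_{a,t}w_a^*$ with $x_t\in\mathcal T$. Put $v_t=x_{t+1}-x_t$ and $y_t=(x_t+x_{t+1})/2$.

**Step 2: radial increments.** Orthogonality gives

$$w_a^*\cdot(g+\xi_t)=-P_ax_t\cdot(g+\xi_t)+O(\epsilon^3).$$

Write $\Delta u_{a,t}=u_{a,t+1}-u_{a,t}$. Projecting (A.1) on $w_a^*$ and on $P_ax_t$, we obtain

$$r_a^2(\Delta u_{a,t}-\beta\Delta u_{a,t-1})=-P_ax_t\cdot(v_t-\beta v_{t-1})-\gamma(1-\beta)r_a^2+O(\epsilon^3).$$

Since $x_t=y_t-v_t/2=y_{t-1}+v_{t-1}/2$, the solution is

$$r_a^2\Delta u_{a,t}=-y_t\cdot P_av_t+\tfrac12|P_av_t|^2+\sum_{n\ge1}\beta^n|P_av_{t-n}|^2-\gamma r_a^2+O(\epsilon^3). \tag{A.2}$$

In particular, $\Delta u_{a,t}=O(\epsilon^2)$.

**Step 3: Gaussian moments.** We have $H_*w_a^*=0$, so

$$x_{k,t}=-\alpha\sum_{n\ge1}G_k(n)\xi_{k,t-n}+O(\epsilon^2).$$

By successive conditioning, the joint moments of the $\xi_t/\epsilon$ up to order four converge to those of independent Gaussians with covariance $\Sigma(\theta^*)$. Fourth moments of summable linear filters of the noise thus obey Wick's rule up to $o(\epsilon^4)$.

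For such filters $\ell,\ell',\ell''$, we also have

$$\mathbb E[u_{a,t}\ell]=o(\epsilon^2),\qquad \mathbb E[u_{a,t}\ell\ell'\ell'']=o(\epsilon^4). \tag{A.3}$$

In (W) this holds because $u_{a,t}=O(\epsilon^2)$. In (S), first discard the noise before a fixed time $t_0$, and replace $u_{a,t}$ by $u_{a,t_0}$ at a cost $O(\epsilon^2)$. Given the history up to $t_0$, the first and third moments of the truncated filters are $0$ and $O(\epsilon^4)$. Letting $\epsilon\to0$ and then $t_0\to-\infty$ proves (A.3).

**Step 4: third moments.** The gradient vanishes at all rescalings of $\theta^*$, so its expansion has no term containing only the $u_a$. The tangent part of (A.1) therefore gives

$$v_{k,t}=\sum_{n\ge0}\phi_k(n)\Big[\xi_k+\frac12\sum_{i,j}T_{kij}x_ix_j+\sum_au_a\nabla^3L[w_a^*,x,e_k]\Big]_{t-n}+O(\epsilon^3),$$

up to a deterministic term of order $\epsilon^2$. Here $e_k$ is the eigenvector of mode $k$.

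Consider the third cumulant of $v_{1,t},v_{2,t},v_{3,t}$ at order $\epsilon^4$. Terms containing $u_a$ are negligible by (A.3). A product of three noise variables has zero mean unless its two latest times coincide. Three contributions remain.

- Three noise variables at the same time give $\epsilon^4S_{123}+o(\epsilon^4)$.
- For $t''<t'$,
$$\mathbb E[\xi_{1,t''}\xi_{2,t'}\xi_{3,t'}]=\epsilon^2\,\partial_1\Sigma_{23}\,\mathbb E[\xi_{1,t''}x_{1,t'}]+o(\epsilon^4).$$
Summation against $\phi_1(t-t'')$ replaces the last expectation by $\mathbb E[v_{1,t}x_{1,t'}]$.
- By Wick's rule, the cumulant of $\frac12\sum T_{1ij}x_{i,t'}x_{j,t'}$ with $v_{2,t}$ and $v_{3,t}$ is
$$T_{123}\,\mathbb E[v_{2,t}x_{2,t'}]\,\mathbb E[v_{3,t}x_{3,t'}]+o(\epsilon^4).$$

In either protocol, $\epsilon^{-2}\mathbb E[v_{l,t}x_{l,t-n}]\to\chi_l(n)$. The rescaled summands are bounded and the $\phi_l$ are summable, so dominated convergence gives (7) for the cumulant.

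The third moment has the same limit. In (S), $\mathbb Ev_t=0$. In (W), the limit of $\epsilon^{-2}\mathbb Ex_t$ solves a stable linear recursion with convergent forcing, so its increments tend to zero.

Each product in (7) contains a factor $\phi_l$, so the sum extends to $n\in\mathbb Z$. Fourier inversion imposes $\omega_1+\omega_2+\omega_3=0$ and produces the factor $2i\Omega$. Taking the real part gives (8).

**Step 5: the observable.** With derivatives evaluated at $\theta^*$,

$$\mathcal A=\nabla^3L[\Delta,\Delta,\Delta]+\nabla^4L[\bar\theta-\theta^*,\Delta,\Delta,\Delta]+O(\epsilon^5),$$

where $\bar\theta$ is the midpoint of the step. In the stationary harmonic model the modes are independent and $\mathbb E[y_tv_t^\top]=0$. By Wick's rule and (A.3), the second term does not contribute to the limit.

Differentiating $(P_a\theta)\cdot\nabla L=0$ twice gives $\nabla^3L[w_a^*,v,v]=-2(P_av)\cdot H_*v$. The first term is therefore

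$$\sum_{i,j,k}T_{ijk}v_iv_jv_k-6\sum_a\Delta u_a\,(P_av)\cdot H_*v+O(\epsilon^5).$$

Insert (A.2). The term containing $y_t$ again does not contribute. After division by $\epsilon^2$, the remaining terms of (A.2) have limiting mean

$$\frac1{2\kappa}\sum_k(P_a)_{kk}\Gamma_k(0)-\gamma_0r_a^2,$$

which is zero by (3). Only covariances remain, and Wick's rule gives

$$\epsilon^{-4}\operatorname{Cov}\big(|P_av_{t-n}|^2,\ (P_av_t)\cdot H_*v_t\big)\longrightarrow2\sum_{k,l}(P_a)_{kl}^2h_l\Gamma_k(n)\Gamma_l(n).$$

This proves (6) and the formula in (9). Finally, $\beta^{|n|}$, $\Gamma_k(n)$ and $\Gamma_l(n)$ have nonnegative Fourier transforms. The sum of their product is therefore nonnegative, and $\mathcal A_{\rm rad}\le0$. ∎

## Appendix B. Proof of the partial-sum lemma

The total $W_1+W_2+W_3=\langle\Omega^2\rangle$ is positive. For the other two inequalities we may assume $\beta>0$, by continuity at fixed edge ratios.

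**Reduction to polynomials.** Write $G_l'(n)=G_l(n+1)$. The Fourier inversion in Step 4 gives $\sum_n\phi_1\chi_2\chi_3=-2s_2s_3W_1/\eta$. By (4),

$$W_l=C(1+c_l)I_l,\qquad I_1=\sum_{n\ge0}(G_1'-G_1)(G_2'+\beta G_2)(G_3'+\beta G_3), \tag{B1}$$

where $C>0$ is common to the three modes. Here and below, the other indices follow by permutation. Define

$$X=\sum G_1G_2G_3=\sum G_1'G_2'G_3',\qquad U_1=\sum G_1'G_2G_3,\qquad V_1=\sum G_1G_2'G_3'.$$

Put $b_l=(1+\beta)c_l$. Shifting the summation index and using the recursion gives

$$\begin{aligned}
U_1&=b_1X-\beta V_1,\\
V_1&=b_2b_3X-\beta(b_3V_2+b_2V_3)+\beta^2U_1,\\
X&=1+(b_1b_2b_3-\beta^3)X-\beta\sum_{\rm cyc}b_2b_3V_1+\beta^2\sum_{\rm cyc}b_1U_1 .
\end{aligned} \tag{B2}$$

This system is nonsingular. Indeed, a solution of its homogeneous version would be a fixed vector of the tensor product of the three companion matrices, and that product has spectral radius below one.

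Set

$$\tau=\beta+\beta^{-1}-1>1,\qquad A_l=\frac{\beta}{1-\beta}(c_lX-V_l).$$

Eliminating $U_l$ from the second line of (B2), and expanding (B1), we find

$$\begin{aligned}
\tau A_1+c_3A_2+c_2A_3&=(c_1-c_2c_3)X,\\
I_1&=(1-\beta^2)\big[(1-c_1)X+\tau A_1-A_2-A_3\big].
\end{aligned} \tag{B3}$$

By Cramer's rule, $(X,A_1,A_2,A_3)=\lambda\,(\Pi,J_1,J_2,J_3)$, where

$$\begin{aligned}
\Pi&=\tau^3-\tau(c_1^2+c_2^2+c_3^2)+2c_1c_2c_3,\\
J_1&=\tau^2c_1-\tau(\tau+2)c_2c_3-c_1^3-c_1^2c_2c_3+(1+\tau)c_1(c_2^2+c_3^2).
\end{aligned}$$

Up to sign, $1/\lambda$ is the determinant of the nonsingular system for $(X,A_1,A_2,A_3)$. Thus $\lambda$ is continuous and nonzero on $(-1,1)^3$. At the origin, $X=(1+\beta^3)^{-1}$ and $\Pi=\tau^3$, so $\lambda>0$ throughout. Hence

$$I_l=\lambda(1-\beta^2)N_l,\qquad N_1=(1-c_1)\Pi+\tau J_1-J_2-J_3. \tag{B4}$$

Write $(c_1,c_2,c_3)=(x,y,z)$, with no ordering imposed for the moment. Both $N_1$ and

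$$N_2+N_3=(2-y-z)\Pi+(\tau-1)(J_2+J_3)-2J_1$$

are symmetric in $(y,z)$ and have degree at most three in these variables. At fixed $x$ and $y+z$, they are therefore affine in $yz$. It suffices to check their signs at the two ends of an interval containing $yz$.

On the diagonal $y=z=u$, substitution gives

$$\begin{aligned}
N_1&=(1+u)(\tau-x)\,p(x,u),\qquad N_2=N_3=(\tau-x)\,q(x,u),\\
p(x,u)&=(1-u)\tau(\tau+x)-2u\tau(1-x)+2u(x-u),\\
q(x,u)&=\tau^2(1-ux)+\tau u(u^2+u-1-x)+(u-x)(u^2+x).
\end{aligned} \tag{B5}$$

In the first argument, $p$ is affine and $q$ is concave.

**Claim 1: $N_1\ge0$ if $x\ge y,z$.** Let $u=(y+z)/2$, so that $u\le x$ and $-1-2u\le yz\le u^2$.

At the upper end, use (B5). The function $p(\cdot,u)$ is nonnegative on $[u,1]$, because

$$p(u,u)=(1-u)\tau(\tau-u)\ge0,\qquad p(1,u)=(1-u)(\tau^2+\tau+2u)\ge0 .$$

At the lower end, evaluate the polynomial at $(y,z)=(2u+1,-1)$. This gives

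$$N_1=(1+y)\Big[(x+y)^2+(\tau-1)\big((\tau+1)^2+(\tau+3)xy\big)\Big].$$

Here $xy\ge-1$: if $u\le0$ then $|y|\le1$, and if $u>0$ then $x,y>0$. Since $(\tau+1)^2\ge\tau+3$, this value is nonnegative.

**Claim 2: $N_2+N_3\ge0$ if $x\le z\le y$.** Fix $x$ and $y+z$, and vary $(y,z)$ subject to $x\le z\le y\le1$. One end of this range has $y=z$. The other has $z=x$ or $y=1$. Put $e=\tau-1>0$.

*Case $y=z=u$.* The concave function $q(\cdot,u)$ is nonnegative on $[-1,u]$, because

$$q(-1,u)=(1+u)(\tau+1)(e+u^2),\qquad q(u,u)=\tau(\tau-u)(1-u^2).$$

*Case $z=x$.* By (B5),

$$N_2+N_3=(\tau-y)\big[(1+x)p(y,x)+q(y,x)\big].$$

The bracket is concave in $y\in[x,1]$. Its values at the two ends are

$$2\tau(\tau-x)(1-x^2),\qquad (1-x)\big[2(1+x)+(5+x-x^2)e+(2+x)e^2\big].$$

Both are nonnegative.

*Case $y=1$.* Here $N_2+N_3=M_0+M_1e+M_2e^2+M_3e^3$, with

$$\begin{aligned}
M_0&=(z-x)\big[6(1-xz)-(z-x)(1-z-2x)\big],\\
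M_1&=2(1-z^2)+(z-x)(9+3z-x-3xz),\\
M_2&=(1-z)(5+z-z^2)+(z-x)\big[6+4z-(1+z)(x+z)\big],\\
M_3&=2-x(1+z).
\end{aligned}$$

We have $0\le z-x\le1-xz$ and $1-z-2x\le4$, so $M_0\ge0$. The factors multiplying $z-x$ in $M_1$ and $M_2$ are at least $2$, and the remaining terms are nonnegative. This proves Claim 2.

**Conclusion.** Order the modes so that $R_1\le R_2\le R_3$, that is, $c_1\ge c_2\ge c_3$. The two claims give $N_1\ge0$ and $N_1+N_2\ge0$. Therefore

$$(1+c_1)N_1+(1+c_2)N_2=(c_1-c_2)N_1+(1+c_2)(N_1+N_2)\ge0 .$$

By (B1) and (B4), $W_1\ge0$ and $W_1+W_2\ge0$. ∎
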